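# Monotonicity Without the Assumption: The Information Inequalities That a DAG Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone DAG faithfulness (MDF) asserts that the conditional mutual information between two variables grows with the set of active paths between them. Chickering and Meek (2003) showed that this assumption is untenable. We ask which comparisons remain when nothing is assumed beyond the Markov property. Given a DAG, variables $X,Y$ and sets of variables $U,V,Z,Z'$, when does $Inf(U;V|Z)\le Inf(X;Y|Z')$ hold in every Bayesian network with that structure? We answer this question for all DAGs, with finite state spaces of unrestricted size. The inequality holds if and only if, within the model, the right side cannot vanish without the left side vanishing. This condition can be decided from the graph in polynomial time. When both sides concern the same pair of variables, the criterion takes linear time and runs against the intuition behind MDF: unless the pair is already d-separated, a change of conditioning set that opens a new route between them is *never* guaranteed to maintain or increase the information.

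## 1 Introduction

The d-separation criterion tells us when the structure of a Bayesian network forces a conditional mutual information to be zero. It does not tell us when the structure forces one such quantity to be smaller than another. The learning algorithm of Cheng, Greiner, Kelly, Bell and Liu (2002) relies on comparisons of this second kind, and obtains them by assuming *monotone DAG faithfulness*. Chickering and Meek (2003) proved that this assumption contradicts faithfulness outside a very narrow class of structures. They closed by asking whether another notion of active path might connect graphs to information more realistically.

In this paper, we determine the connection that holds for every choice of parameters. We characterize all conditional mutual informations that a DAG guarantees to be at most a given $Inf(X;Y|Z')$. There turns out to be no intermediate case. Either the inequality holds with constant one, or some Bayesian network with the given structure makes the right side zero and the left side positive. We therefore also obtain a polynomial-time test for the independence facts that follow from a DAG together with one further independence between two variables.

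Section 2 fixes notation and states the question, and Section 3 reviews earlier work. In Section 4, we give examples, treat the case in which only the conditioning set changes, and reduce the general case to that one. Section 5 discusses consequences and limitations. The longer proofs are in the appendix.

## 2 Background

We fix a DAG $\mathcal G$ and identify its vertices with random variables. Each variable has a finite state space, which is not specified in advance. The letters $X$, $Y$, $E$ and lower-case letters denote single variables, and other capitals denote sets. We write unions by juxtaposition, so that $ZXY=Z\cup\{X,Y\}$. The *family* of $v$ consists of $v$ and its parents $Pa(v)$. The set $An(W)$ consists of $W$ and its ancestors, and $W$ is *ancestral* if $An(W)=W$.

### 2.1 Open Paths

A *path* is a sequence of variables in which consecutive variables are adjacent. Repetitions are allowed. An interior position is a *collider* if both of its edges point into it. A path is *open given* $W$ if its colliders are in $W$ and its other interior positions are not. We write $Dsep(U;V|W)$ for d-separation, and we use it in the following standard form (see, for example, Shachter, 1998).

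**Fact 1** *For disjoint sets $U,V,W$, we have $Dsep(U;V|W)$ if and only if no path from $U$ to $V$ is open given $W$.*

Every variable on a path is an ancestor of an endpoint or of a collider. This gives a second fact.

**Fact 2** *If the endpoints of a path lie in an ancestral set $\Theta$, then the path is open given $W\cap\Theta$ if and only if it lies in $\Theta$ and is open given $W$.*

### 2.2 Markov and Perfect Distributions

A distribution is *Markov* if it factors according to $\mathcal G$. Every d-separation is then an independence (Pearl, 1988). The distribution is *perfect* if it has no other independences. Meek (1995) proved that, when every variable has at least two states, almost all parameter values give a perfect distribution. Because we may add unused states, we have the following.

**Fact 3** *Every Markov distribution is a limit of strictly positive perfect distributions.*

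### 2.3 Information and Its Comparison

A *triple* $\tau=(U;V|Z)$ consists of three disjoint sets, and $Inf_p(\tau)$ is the corresponding conditional mutual information. Information is non-negative, vanishes exactly under conditional independence, and obeys the chain rule (Cover and Thomas, 1991):
$$Inf_p(UW;V|Z)=Inf_p(W;V|Z)+Inf_p(U;V|ZW).$$
We say that $p$ *violates* $\tau$ if $Inf_p(\tau)>0$.

For the rest of the paper we fix a triple $(X;Y|Z')$ in which $X$ and $Y$ are single variables, and we write $\Omega'=An(Z'XY)$.

**Definition 1 (Implied and Dominated Triples)** *A distribution $p$ is* null *if it is Markov and $Inf_p(X;Y|Z')=0$. A triple $\tau$ is* implied *if no null distribution violates it. It is* dominated *if $Inf_p(\tau)\le Inf_p(X;Y|Z')$ for every Markov $p$.*

A dominated triple is clearly implied. Variables that occur in neither triple may be regarded as hidden.

## 3 Earlier Comparisons of Dependence

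The closest earlier work concerns scalar Gaussian variables. Chaudhuri and Richardson (2003) give sufficient conditions for ordering conditioning sets by squared partial correlation in singly connected DAGs, and they ask about other graphs and distributions. Chaudhuri (2014) extends these conditions and proves completeness for undirected Gaussian trees. Drton, Henckel, Hollering and Misra (2024) study which independences follow from a Gaussian DAG model and one further independence between two variables. They give an algebraic sufficient condition, characterize when the implication is graphical, and solve an approximate version of the problem. Our Theorem 2 solves their implication problem for discrete variables. Conditioning sets have also been compared for a different objective, the variance of an estimated causal effect (Runge, 2021; Henckel, Perković and Maathuis, 2022).

Two results show that our conclusions are not automatic. First, an exact implication among independences need not come from an information inequality with any constant (Kenig and Suciu, 2020), although the derivation of d-separations from the local Markov conditions does (Kenig, 2021). Second, implication from a *pair* of DAGs is undecidable (Li, 2024).

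Our proofs borrow three ideas. Distributions built along a single path are the standard tool for proving that d-separation is complete (Geiger and Pearl, 1990). Treating repeated visits to a vertex as separate coordinates is an instance of the homomorphism method of van Merwijk, Carey and Everitt (2022). Finally, the induction in Lemma 3 follows the proof that public discussion cannot increase conditional mutual information (Ahlswede and Csiszár, 1993; Maurer, 1993).

## 4 Every Implied Triple Is Dominated

### 4.1 Simple Examples

There are three basic ways in which $Inf_p(X;Y|Z)\le Inf_p(X;Y|Z')$ can fail without any path being blocked. Sums of bits are taken modulo two.

- *The set $Z$ holds a key.* In $X\to Y\leftarrow a$, let $Y=X+a$ for independent uniform bits $X$ and $a$. The information is one given $a$ and zero given $\emptyset$.
- *The signal leaks to $Z'$.* In $X\to Y\to b$, let all three variables equal one uniform bit. The information is one given $\emptyset$ and zero given $b$.
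- *A new path cancels an old one.* Suppose the graph consists of $X\leftarrow h\to Y$ and $X\leftarrow h'\to b\leftarrow h''\to Y$. Conditioning on $b$ opens the second path, whose effect can exactly offset the first.

Valid comparisons can be less obvious. Consider the graph with edges $X\to Y\leftarrow b$ and $Y\to a\leftarrow b$. Here
$$Inf_p(X;Y|a)\le Inf_p(X;Yab)=Inf_p(X;Y|b).$$
This inequality cannot be obtained by changing the conditioning set one variable at a time. By Theorem 1 below, the information can drop both when we pass from $\{a\}$ to $\emptyset$ and when we pass from $\{a\}$ to $\{a,b\}$.

### 4.2 Changing the Conditioning Set

We first consider triples $(X;Y|Z)$, which are the subject of MDF. Write $\Omega=An(ZXY)$.

**Definition 2 (Link and Route)** *A* link *given $W$ is a path that is open given $W$ and has neither $X$ nor $Y$ in its interior. A* route *is a link between $X$ and $Y$. We write $Routes(W)$ for the set of routes given $W$.*

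**Definition 3 (Key and Leak)** *A variable $E\in\{X,Y\}$ is* receptive *if some route given $Z$ has an edge pointing into $E$. It is* exposed *if it has a child in $\Omega'$.*

- *A* key *is a link given $Z'\cap\Omega$ from a receptive $E$ to $Z\setminus Z'$ whose first edge points into $E$.*
- *A* leak *is a link given $Z\cap\Omega'$ from an exposed $E$ to $Z'\setminus Z$.*

The following theorem is proved in the appendix.

**Theorem 1** *The following statements are equivalent:*

1. *$(X;Y|Z)$ is dominated.*
2. *$(X;Y|Z)$ is implied.*
3. *Either $Routes(Z)$ is empty, or $Routes(Z)=Routes(Z')$ and there is no key and no leak.*

The two sets of routes may be infinite, but they are equal exactly when no route in either contains a variable on which $Z$ and $Z'$ differ. Each part of statement 3 is therefore a reachability question whose states are a variable, a direction of arrival and at most one flag. The statement can thus be checked in linear time.

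For example, in the graph with edges $X\to c\leftarrow Y$ and $c\to d$, the routes given $c$ differ from the routes given $d$, so neither information bounds the other. Chickering and Meek found binary parameters for which conditioning on $d$ gives slightly more information. With $c=(X,Y)$ and $d=X+Y$, the two values are zero and one.

### 4.3 Changing the Variables

We now consider an arbitrary triple $\tau=(U;V|Z)$ that is not d-separated. Each of the following rules either rejects $\tau$ or outputs simpler triples.

**Rule 1** (*$Y$ has no child in $\Omega'$.*) Let $F=An(UVZ)\setminus\Omega'$, and let $K$ consist of the members of $UVZ\cup Pa(F)$ that lie in $\Omega'\setminus Y$. Two variables outside $Z$ are *tied* if both lie in the family of one member of $F$, or if both lie in $K$ and are not d-separated given $K\cap Z$. The *class* of $U$ consists of $U$ and everything reachable from it by ties.

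If the class of $U$ avoids $V$ and $Y$, output $(U_0;Y|K\setminus U_0)$, where $U_0$ is the part of the class in $K$. Do the same with $U$ and $V$ exchanged. Reject if there is no output.

**Rule 2** (*$X\in An(Z')$, and either $Y\in An(Z')$ or $V=\{Y\}$.*) Reject unless $X,Y\notin Z$ and, after exchanging $U$ and $V$ if necessary,
$$X\notin V,\qquad Dsep(U\setminus X;V|ZX),\qquad Dsep(X;V\setminus Y|ZY).$$
Output $(X;Y|Z)$.

The last two rules apply to triples $\tau=(U;Y|Z)$ that lie in $\Omega'$.

**Rule 3** (*Neither $X$ nor $Y$ has a child in $\Omega'$.*) Reject unless $Dsep(U\setminus X;Y|Z\setminus X)$. Output $(X;Y|UZ\setminus X)$.

**Rule 4** (*$X\in An(Y)\setminus An(Z')$.*) If $X\in Z$, reject. If $X\in U$, reject unless $Dsep(U\setminus X;Y|ZX)$, and output $(X;Y|Z)$.

Otherwise, let $\Theta=An(UZ)$. Form an undirected graph on $\Theta\setminus Z$ by joining two variables whenever both lie in the family of one member of $\Theta$. Let $\Gamma$ be the union of the components that meet $U$ and have a directed path to $Y$ avoiding $Z$. Reject unless all of the following hold, and output $(X;Y|Z')$.

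- (a) No link given $Z'\cap An(UZY)$ joins $Y$ to $UZ\setminus Z'$.
- (b) Every directed path from $\Gamma$ that avoids $Z$ also avoids $Z'$, and reaches $Y$ only through $X$.
- (c) No route given $Z'$ has an edge pointing into $X$.

**Lemma 1** *Each rule has the following two properties.*

- *(R1) Every output $\tau'$ satisfies $Inf_p(\tau)\le Inf_p(\tau')$ for all Markov $p$.*
- *(R2) If $\tau$ is implied, then it is not rejected and some output is implied.*

We prove the lemma in the appendix. Our main result follows.

**Theorem 2** *For every triple $\tau$, the following statements are equivalent, and they can be decided in polynomial time:*

1. *$\tau$ is dominated.*
2. *There is a constant $c$ such that $Inf_p(\tau)\le c\cdot Inf_p(X;Y|Z')$ for all strictly positive perfect $p$.*
3. *$\tau$ is implied.*

**Proof:** Statement 1 implies statement 2, which implies statement 3 by Fact 3 and continuity. All three hold if $\tau$ is d-separated, so suppose it is not. By (R1) and the existence of perfect distributions, no output of a rule is d-separated either.

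If both $X$ and $Y$ are in $An(Z')$, we apply Rule 2. Otherwise one of them, say $Y$, has no child in $\Omega'$, and we apply Rule 1. To each of its outputs we then apply Rule 2 if $X\in An(Z')$, Rule 3 if $X$ has no child in $\Omega'$, and Rule 4 in the remaining case.

We are left with at most two triples of the form $(X;Y|W)$. If $\tau$ is implied, then by (R2) one of them is implied and so satisfies the criterion of Theorem 1. If one of them satisfies that criterion, then it is dominated, and by (R1) so is $\tau$. Every step takes polynomial time. ■

### 4.4 Consequences for Monotone DAG Faithfulness

Theorems 1 and 2 show what can be gained by redefining active paths.

**Corollary 1** *Assign to each conditioning set $W$ an arbitrary set $Active(W)$. Suppose that $Active(Z)\subseteq Active(Z')$ guarantees $Inf_p(X;Y|Z)\le Inf_p(X;Y|Z')$ for all strictly positive perfect $p$. Then this inclusion can hold only if $Routes(Z)$ is empty or equals $Routes(Z')$.*

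Moreover, the comparisons that are not guaranteed can all fail at once.

**Corollary 2** *There is a strictly positive perfect $p$ such that $Inf_p(\tau)\le Inf_p(X;Y|Z')$ holds only for the dominated triples $\tau$.*

**Proof:** For each triple that is not dominated, choose a null distribution that violates it. Run these distributions independently, letting each variable be the tuple of its values. Informations add, so the result is null and violates all of these triples. Now apply Fact 3. ■

In the worst-case structure of Chickering and Meek, $X$ and $Y$ are non-adjacent and every other variable is a common parent or a common child. Distinct conditioning sets then have distinct routes of length two. By Corollary 2, any prescribed non-separating set can have strictly less information than every other non-separating set. A greedy search that starts at such a set stops there, unless the separating set is one step away.

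## 5 Discussion

We have characterized the informations that a DAG guarantees to be at most the information between two given variables. MDF looks for monotonicity in the addition of paths. Apart from d-separation, however, a conditioning set can be compared with another only when the two have exactly the same routes. The order between them is then decided by which set can decode the signal and which can overhear it. Our proofs of the valid inequalities use only d-separation, non-negativity and the chain rule.

The results have three limitations. First, our counterexamples choose their own state spaces, so further inequalities may hold when all variables are binary. Second, Corollary 1 concerns guarantees for all parameters, and does not exclude useful assumptions that hold for only some. Third, the larger information must be between single variables. Sets behave differently: in the graph $y_1\leftarrow X\to a\to y_2$ we have
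$$Inf_p(X;y_1y_2|a)=Inf_p(X;y_1|a)\le Inf_p(X;y_1)\le Inf_p(X;y_1y_2),$$
although removing $a$ opens a new route. We leave open the problem with sets on both sides.

## Appendix: Proofs

We first prove that the criterion of Theorem 1 is sufficient. We then construct the distributions that show it is necessary, and finally we prove Lemma 1.

### A.1 Two Lemmas About Links

In this subsection, disjoint sets $\bar X$ and $\bar Y$ take the place of $X$ and $Y$. Thus a link has no interior variable in $\bar X\bar Y$, and a route joins $\bar X$ to $\bar Y$. The sets $W$ and $W^+$ are disjoint from $\bar X\bar Y$. A path is *crossing* if it starts in $\bar X\bar Y$ and meets both $\bar X$ and $\bar Y$.

**Lemma 2** *Let $T\subseteq An(W\bar X\bar Y)\setminus W\bar X\bar Y$, and suppose that no route given $W$ meets $T$. Then $T$ can be partitioned into $T_X$ and $T_Y$ so that every link given $W$ from $\bar XT_X$ to $\bar YT_Y$ is a route.*

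**Proof:** Let $T_X$ consist of the members of $T$ that can be reached from $\bar X$ by a chain of links whose joints lie in $T$. We need only exclude a link from $T_X$ to $\bar Y$. Such a link would give a chain from $\bar X$ to $\bar Y$ with at least one joint.

At each joint, insert a directed path to $W\bar X\bar Y$, stopped at its first variable in that set, followed by the same path in reverse. Cut the resulting path at every occurrence of $\bar X\bar Y$. Each piece is a link given $W$ that contains a joint, and some piece runs from $\bar X$ to $\bar Y$. This is a route that meets $T$, a contradiction. ■

**Lemma 3** *Let $W\subseteq W^+$ have the same routes, and let $p$ be Markov.*

- *(i) If no crossing path that is open given $W$ ends in $W^+\setminus W$, then $Inf_p(\bar X;\bar Y|W)\le Inf_p(\bar X;\bar Y|W^+)$.*
- *(ii) If no crossing path that is open given $W\bar X\bar Y$ ends in $W^+\setminus W$, then $Inf_p(\bar X;\bar Y|W^+)\le Inf_p(\bar X;\bar Y|W)$.*

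**Proof:** We use induction on the size of $N=W^+\setminus W$. No route meets $N$, since a position cannot be both a collider and a non-collider. Choose $v\in N\cap An(W\bar X\bar Y)$ if possible. Otherwise choose $v\in N$ with no proper ancestor in $N$.

We claim that $v$ does not have links given $W$ to both $\bar X$ and $\bar Y$. For the first choice this follows from Lemma 2 with $T=\{v\}$. For the second, take two such links in which $v$ occurs only as an endpoint. By Fact 2 they contain no other member of $N$. Their concatenation is a route given $W^+$ if $v$ is a collider, and a route given $W$ otherwise. Either way a route meets $N$, which proves the claim.

By symmetry, suppose that $v$ has no link to $\bar X$. Then no route given $W$ or $Wv$ contains $v$, so these two sets have the same routes.

In case (i), a shortest path from $\bar X$ to $v$ that is open given $W$ would be either a link or crossing. Hence $Dsep(\bar X;v|W)$, and
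$$Inf_p(\bar X;\bar Y|W)\le Inf_p(\bar X;\bar Yv|W)=Inf_p(\bar X;\bar Y|Wv).$$
In case (ii), the same argument gives $Dsep(\bar X;v|W\bar Y)$, and
$$Inf_p(\bar X;\bar Y|Wv)\le Inf_p(\bar X;\bar Yv|W)=Inf_p(\bar X;\bar Y|W).$$

A crossing path that is open given $Wv$ in case (i), or given $Wv\bar X\bar Y$ in case (ii), cannot contain $v$. If it did, a shortest piece between $\bar X$ and $v$ would contradict the d-separation just proved. The hypothesis therefore holds for $Wv\subseteq W^+$, and the induction is complete. ■

### A.2 Proof of Theorem 1: Statement 3 Implies Statement 1

If $Routes(Z)$ is empty, then $Dsep(X;Y|Z)$ and there is nothing to prove. Suppose that $Z$ and $Z'$ have the same set $\mathcal R$ of routes and that there is no key or leak. Write $f(W)=Inf_p(X;Y|W)$ and
$$A=Z\setminus Z',\quad B=Z'\setminus Z,\quad S=Z'\cap\Omega,\quad S'=Z\cap\Omega'.$$
The routes in $\mathcal R$ avoid $AB$ and lie in $\Omega\cap\Omega'$. By Lemma 2, we partition $A\cap\Omega'$ into $A_X,A_Y$ using links given $Z'$, and $B\cap\Omega$ into $B_X,B_Y$ using links given $Z$. Note that $SS'=SA_XA_Y=S'B_XB_Y$.

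Let $P$ be the union of the sets $A_E$ for which $E$ is exposed. We prove
$$f(Z)\le f(SS')\le f(SP)\le f(Z'P)\le f(Z').\tag{1}$$

For every $Q\subseteq A_XA_Y$ we have $Routes(Z'Q)=\mathcal R$. Indeed, a route given $Z'Q$ that met $Q$ would split into a chain of links given $Z'$ from $X$ to $Y$ with joints in $Q$, contrary to the partition. Because $SQ=Z'Q\cap\Omega$, Fact 2 gives $Routes(SQ)=\mathcal R$ as well.

For a crossing path that ends outside $XY$, let $E$ be the last occurrence of $X$ or $Y$, and call the remainder of the path its *last link*. We use three observations.

- (O1) If the path is open given $WXY$, where $Routes(W)=\mathcal R$, then $E$ is receptive and the last link starts with an edge into $E$. This is because the path contains a route ending at an interior occurrence of $E$, and all such occurrences are colliders.
- (O2) If the path lies in $\Omega'$ and is open given a set that does not contain $E$, then $E$ is exposed. This is because $E$ is an interior non-collider.
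- (O3) For $Q\subseteq A_XA_Y$, no crossing path that is open given $SQXY$ ends in $A$. Otherwise, by (O1), its last link stopped at the first variable of $A$ would be a key.

*The first inequality in (1).* Let $\bar X=XB_X$ and $\bar Y=YB_Y$. By the partition, the routes between $\bar X$ and $\bar Y$ given $Z$ are exactly $\mathcal R$. By Fact 2, the same holds given $S'$.

A path that is crossing for $\bar X,\bar Y$ and open given $S'\bar X\bar Y$ contains one of these routes, and hence both $X$ and $Y$. By (O3) with $Q=A_XA_Y$, it cannot end in $A$. Lemma 3(ii) now gives
$$f(Z)\le Inf_p(\bar X;\bar Y|Z)\le Inf_p(\bar X;\bar Y|S').$$

A path from $B_X$ to $\bar Y$ that is open given $S'$ would also contain a route in $\mathcal R$. Read backwards from $Y$, it would be a crossing path in $\Omega'$, and by (O2) its last link would be a leak. Thus $Dsep(B_X;\bar Y|S')$, and likewise $Dsep(B_Y;\bar X|S')$. The chain rule gives $Inf_p(\bar X;\bar Y|S')=f(S'B_XB_Y)=f(SS')$.

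*The second inequality.* This follows from Lemma 3(ii) and (O3) with $Q=P$.

*The third inequality.* We apply Lemma 3(i). Suppose that a crossing path is open given $SP$ and ends in $B$. It lies in $\Omega'$, so $E$ is exposed. Stop its last link at the first variable of $B$. The variables of $A$ on this link cut it into links given $Z'$, so they all lie in $A_E\subseteq P$ and are colliders. The link is therefore open given $S'$, which makes it a leak.

*The fourth inequality.* We apply Lemma 3(ii). Suppose that a crossing path is open given $Z'XY$ and ends in $P$. Its last link is a link given $Z'$, so it ends in $A_E$, and therefore $E$ is exposed. By (O1), $E$ is also receptive and the link starts with an edge into $E$. Stopped at its first variable in $AB$, the link is a key or a leak. ■

### A.3 Building Distributions

We may regard a path as a DAG with one vertex for each position. A distribution that is Markov to this DAG gives one that is Markov to $\mathcal G$: each variable *holds* the tuple of values at its positions, and is constant if it has none. The same applies to two paths joined at their endpoints.

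Three further operations preserve the Markov property:

- We may run two distributions independently, letting each variable hold both values.
- We may *send* a function of a variable's value along a directed path, by appending it to every variable on that path.
- We may replace a variable by a random function of itself, after making its proper descendants constant.

The colliders of a path divide its other positions into collider-free *stretches*. In the *parity distribution* of the path, all positions of stretch $j$ hold the same uniform bit $s_j$, these bits are independent, and each collider holds the sum of its two neighbors.

Each $s_j$ is independent of the colliders, and together with them it determines all the bits. The first bit, the last bit and the colliders are uniform subject to having sum zero. In particular, if the path runs from $U$ to $V$ and is open given $Z$, then its parity distribution violates $(U;V|Z)$.

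For cancellation we need a distribution whose association does not depend on the values of the colliders.

**Lemma 4** *For any path with at least one edge and any sufficiently small $\delta>0$, there is a distribution Markov to the path, with endpoints $\xi,\eta\in\{-1,1\}$, that has two properties.*

- *(i) Given any values of the colliders, $(\xi,\eta)$ has distribution $\frac14(1+\kappa(\xi+\eta))$ for some $\kappa\in\{-\delta,\delta\}$.*
- *(ii) Given any values of the interior positions, all four values of $(\xi,\eta)$ have positive probability.*

**Proof:** Property (i) says that $\xi$ and $\eta$ have conditional mean $\kappa$ and that $\xi\eta$ has conditional mean zero. For a single edge we use this distribution directly.

For a longer path without colliders, let all interior positions hold one uniform sign $w$. Given $w$, let $\xi$ and $\eta$ be independent with means $\delta(1+w)$ and $\delta(1-w)$. This is a Markov chain, so it is Markov to any collider-free orientation, and it has both properties.

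Now suppose that there are $m\ge1$ colliders. Give stretch $j$ a pair of signs $(s_j,t_j)$, where $t_1=s_{m+1}=1$ and the others are independent and uniform. The interior positions of the stretch hold this pair. Put $\sigma_i=s_is_{i+1}$ and $\theta_i=t_it_{i+1}$. These $2m$ signs are independent and uniform, with $s_1=\prod\sigma_i$ and $t_{m+1}=\prod\theta_i$.

Let collider $i$ hold a sign $c_i$ with mean $\epsilon(\sigma_i+\theta_i)$, where $\epsilon=(2\delta)^{1/m}\le\frac12$. Given the colliders, the pairs $(\sigma_i,\theta_i)$ are independent, $\sigma_i$ and $\theta_i$ have mean $\epsilon c_i$, and $\sigma_i\theta_i$ has mean zero. Hence $s_1$ and $t_{m+1}$ have conditional mean $2\delta\prod c_i$, and their product has conditional mean zero.

Finally, let $\xi=s_1\nu$ and $\eta=t_{m+1}\nu'$, where $\nu$ and $\nu'$ are independent signs with mean $\frac12$. This noise can be applied on the end edge in either orientation, and it is absorbed into the collider's conditional distribution if the endpoint is adjacent to a collider. Both properties follow. ■

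### A.4 Proof of Theorem 1: Statement 2 Implies Statement 3

Suppose that statement 3 fails, so that in particular $Routes(Z)$ is not empty. We construct a null distribution that violates $(X;Y|Z)$, using the notation of Section A.2.

*Case 1: some route given $Z$ is not a route given $Z'$.* Its parity distribution violates $(X;Y|Z)$. The distribution is null because, in the DAG of positions, the positions in $Z'$ d-separate the endpoints.

*Case 2: $Routes(Z)$ is a proper subset of $Routes(Z')$.* Choose $\pi\in Routes(Z)$ and $\rho\in Routes(Z')\setminus Routes(Z)$. Apply Lemma 4 to both with the same $\delta$, obtaining endpoints $(\xi_1,\eta_1)$ and $(\xi_2,\eta_2)$, and reverse the sign of $\eta_2$.

We join the two paths at $X$ as follows. If both end edges point into $X$, we *mix*: a fair coin decides whether $X$ equals $\xi_1$ or $\xi_2$. Otherwise we *identify* $X=\xi_1=\xi_2$. In that case at least one copy has no parent, and we drop the marginal distribution of one such copy from the factorization. This changes the product of the two distributions only by a positive function of $X$. We join the paths at $Y$ in the same way.

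Given the values of $Z$ or of $Z'$, we measure the association of a pair of signs according to the following table.

| Joining | Measure of association | Value for $(\xi_1,\eta_1)$ |
|---|---|---|
| Identify at both ends | Log odds ratio | $\log(1-4\delta^2)$ |
| Identify at one end | Regression slope of the mixed end on the identified end | $-\delta^2/(1-\delta^2)$ |
| Mix at both ends | Covariance | $-\delta^2$ |

In the three rows, the measure for $(X,Y)$ is respectively $1$, $\frac12$ and $\frac14$ times the sum of the measures for the two separate pairs. It vanishes exactly when $X$ and $Y$ are conditionally independent. The values in the table do not depend on the sign of $\kappa$, and they hold given $Z$ and given $Z'$.

Given $Z'$, the second pair has the opposite value, so the distribution is null. Given $Z$, the path $\rho$ is not open, so the second pair is independent, with full support by Lemma 4(ii). It contributes zero, and $X$ and $Y$ are dependent.

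In the remaining cases the two sets of routes are equal.

*Case 3: there is a key, say from $Y$.* Stop the key at its first variable in $A$. By Fact 2 it is open given $Z'$, and its interior non-colliders avoid $ZZ'$. Precede it by a route from $X$ that points into $Y$, and take the parity distribution of the combined path. Then $Y$ holds one collider, and $Z'$ holds exactly the other colliders.

Each collider held by $B$ lies in $\Omega$. Send it along a directed path, stopping at the first variable of $ZXY$. Everything sent is a function of $Z'$, and the first bit is independent of the colliders, so the distribution is null.

Now $X$, $Y$ and $Z$ together hold the first bit, the last bit and the colliders, and nothing else. Each of these bits is held by exactly one of the three, and $X$ and $Y$ each hold at least one. Since the bits are uniform subject to having sum zero, $Inf_p(X;Y|Z)=1$.

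*Case 4: there is a leak, say from $Y$.* Stop the leak at its first variable in $B$, and take its parity distribution. By Fact 2 the leak is open given $Z$. Its variables in $A$ cut it into links given $Z'$, so they lie in $A_Y$. Each therefore has a directed path to $Z'Y$ that avoids $X$. Send these colliders along such paths, stopping at the first variable of $Z'Y$.

Let $k$ be the first bit plus the colliders that arrive at $Y$. Then $k$ is a function of $Y$ and is independent of the colliders. It is also a function of $Z'$, being the last bit plus the remaining colliders. So far $Z$ holds only colliders and $X$ is constant.

Because $Y$ is exposed, it has a directed path to $Z'X$, which we stop at the first variable in that set. If this path ends at $X$, then it is a route and so avoids $Z$. Send $k$ along it.

Otherwise, run independently the parity distribution of any route, with end bits $x$ at $X$ and $y$ at $Y$, and send $y+k$ along the directed path to $Z'$. The bit $y+k$ is uniform and independent of $x$ and all the colliders.

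In both situations, $X$ is a single uniform bit that is a function of $Z'$, is independent of $Z$, and is a function of $YZ$. The distribution is therefore null and violates $(X;Y|Z)$.

Since statement 1 clearly implies statement 2, Theorem 1 is proved. ■

### A.5 Proof of Lemma 1

We need one more tool.

**Lemma 5**

- *(i) If $E\in\{X,Y\}$ has no child in $\Omega'$, then every implied triple within $\Omega'\setminus E$ is d-separated.*
- *(ii) Let $(U;V|Wv)$ be implied, where $v$ has no proper descendant in the triple. Suppose that $v\notin\Omega'$, or that $v\in\{X,Y\}$ has no child in $\Omega'$. Then $(Uv;V|W)$ or $(U;Vv|W)$ is implied.*

**Proof:** For (i), an open path would lie in the ancestral set $\Omega'\setminus E$. Its parity distribution would leave $E$ constant and so be null.

For (ii), by the chain rule it suffices to show that $(U;v|W)$ or $(V;v|W)$ is implied. Suppose instead that null distributions $p_1$ and $p_2$ violate these triples, at values $w_1$ and $w_2$ of $W$. Choose functions $\phi_i$ of $v$, $\psi_1$ of $U$ and $\psi_2$ of $V$, all bounded by one in absolute value, such that in $p_i$ given $w_i$ both $\phi_i$ and $\psi_i$ have mean zero but $\phi_i\psi_i$ does not.

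Run $p_1$ and $p_2$ independently, and replace $v$ by a sign with mean $\phi_1\phi_2$. The result is null by the hypothesis on $v$. Given $W=(w_1,w_2)$, conditioning on $v=1$ multiplies probabilities by $1+\phi_1\phi_2$. After this conditioning, $\psi_1$ has mean zero while $\psi_1\psi_2$ does not. Hence $(U;V|Wv)$ is violated, a contradiction. ■

**Rule 1.** We remove the members of $F$ from the triple in reverse topological order. When its turn comes, $v\in F$ belongs to the current triple and has no proper descendant there. If $v$ is in the conditioning set, we first move it to one of the two sides. We then replace $v$, on its side, by $Pa(v)\setminus Z$. The step is *legal* if none of these parents is on the other side. At the end, if $Y\in Z$, we move $Y$ to one of the sides.

By the chain rule and the Markov condition at $v$, legal steps cannot decrease the information. The final triple has conditioning set $K\cap Z$, and its sides partition $K\setminus Z$, possibly together with $Y$.

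For (R1), suppose that the class of $U$ avoids $V$ and $Y$. Assign that class to the first side and all other variables to the second. For each $v\in F$, the members of its family outside $Z$ are on one side, so there is a legal run that follows this assignment. Hence
$$Inf_p(\tau)\le Inf_p\big(U_0;(K\setminus ZU_0)Y\,\big|\,K\cap Z\big)=Inf_p(U_0;Y|K\setminus U_0),$$
where the equality holds because no tie joins $U_0$ to $K\setminus ZU_0$.

For (R2), we show that there is a legal run in which every triple is implied. Lemma 5(ii) supplies the moves out of the conditioning set. Now let $v\in F$ be on one side of an implied triple. If a parent of $v$ were on the other side, a bit shared by these two variables alone would give a null distribution that violates the triple. The step is therefore legal. If a null distribution violated the new triple, we could let $v$ hold the values of all its parents and make its proper descendants constant. This would leave $\Omega'$ unchanged and violate the old triple.

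Let $(U^*;V^*|K\cap Z)$ be the final triple. It is not d-separated, so by Lemma 5(i) it contains $Y$. By symmetry, suppose that $Y\in V^*$. Lemma 5(i) also gives $Dsep(U^*;V^*\setminus Y|K\cap Z)$. Thus no tie joins variables that the run placed on opposite sides. The class of $U$ therefore avoids $V$ and $Y$, and $U_0\subseteq U^*$. By the chain rule, $(U_0;Y|K\setminus U_0)$ is implied.

**Rule 2.** The two d-separations give $Inf_p(U;V|Z)\le Inf_p(X;V|Z)\le Inf_p(X;Y|Z)$, which is (R1).

For (R2), let $\pi$ be a path from $U$ to $V$ that is open given $Z$ and has no interior variable in $UV$. Any Markov distribution becomes null when we send the whole value of $X$ to $Z'$. If $X\in Z$, or if the sending path avoids $Z$, then the parity distribution of $\pi$ still violates $\tau$ afterwards. Hence $X\notin Z$, and every directed path from $X$ to $Z'$ meets $Z$. Applying the same operation to the parity distribution of a path that is open given $ZX$ shows that $Dsep(U\setminus X;V\setminus X|ZX)$.

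The same conclusions hold for $Y$ when $Y\in An(Z')$. In either case of the rule, we have $Y\notin Z$ and
$$Dsep(U\setminus Y;V\setminus Y|ZY).\tag{2}$$
It follows that $\pi$ contains both $X$ and $Y$.

Suppose that $\pi$ meets $X$ before $Y$, and let $\alpha$ be its initial piece up to the first $X$. This piece is open given $ZY$, so (2) gives $X\notin V$. If a path from $X$ to $V\setminus Y$ were open given $ZY$, we could attach it to $\alpha$. If this made $X$ a collider, we could insert a directed path from $X$, stopped at its first variable in $ZY$, followed by its reverse. The result would contradict (2).

Hence $Dsep(X;V\setminus Y|ZY)$, and the last of $X,Y$ on $\pi$ is $Y$. Let $\beta$ be the final piece of $\pi$ from that occurrence. If instead $\pi$ meets $Y$ first, then $Y\in An(Z')$, the symmetric argument shows that $\pi$ meets $X$ last, and we exchange $U$ and $V$. Thus $\tau$ is not rejected.

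Now suppose that a null distribution violates $(X;Y|Z)$. Choose bits $g(X)$ and $h(Y)$ that are dependent given $Z$. Run independently the parity distributions of $\alpha$ and $\beta$, with end bits $a$ at $X$ and $b$ at $Y$. Send $g(X)+a$ from $X$ to $Z'$ and $h(Y)+b$ from $Y$ to $Z'$. Both messages pass through $Z$. (If $\alpha$ or $\beta$ has no edges, omit its distribution and its message.)

Given the old value of $Z'$, the old $X$ and the bits of $\alpha$ are independent of the old $Y$ and the bits of $\beta$. The new $Z'$ adds a function of each of these two groups, including both messages, so the distribution remains null.

The new coordinates of $Z$ are the colliders and the messages, which are jointly independent of the old variables. Using them, $U$ determines $g(X)$ and $V$ determines $h(Y)$. Thus $\tau$ is violated, a contradiction.

**Rule 3.** Property (R1) follows from
$$Inf_p(\tau)\le Inf_p(UX;Y|Z\setminus X)=Inf_p(X;Y|UZ\setminus X).$$

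For (R2), Lemma 5(i) shows that $X\in UZ$. We claim that $(UX;Y|Z\setminus X)$ is implied. This is immediate if $X\in U$. If $X\in Z$ and the claim fails, then Lemma 5(ii) shows that $(U;XY|Z\setminus X)$ is implied. By Lemma 5(i), $U$ is then d-separated from each of $X$ and $Y$ given $Z\setminus X$, so $\tau$ is d-separated, a contradiction. The claim, the chain rule and Lemma 5(i) give (R2).

**Rule 4.** We may delete the variables outside $\Omega'$, so that $Y$ has no children.

*Suppose first that $X\in UZ$.* Property (R1) is immediate. If $\tau$ is implied, then so is $(U\setminus X;Y|ZX)$, and we claim that this triple is d-separated.

Otherwise, take a shortest open path. It contains $Y$ once and $X$ at most once, and its parity distribution cannot be null. Thus $X$ and $Y$ are single bits that are dependent given $Z'$. All bits are linear functions of independent uniform bits, so $X+Y$ is a function of $Z'$. Send $X$ to $Y$ and replace $Y$ by $X+Y$. The distribution is now null and still violates the triple, a contradiction.

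Since $\tau$ is not d-separated, the claim shows that $X\in U$. Then $(X;Y|Z)$ is implied, and (R2) holds.

*From now on suppose that $X\notin UZ$.* Write $S=Z'\cap An(UZY)$. Condition (a) implies $X\notin\Theta$, because a proper descendant of $X$ in $UZ$ would have a directed path to $Y$ that avoids $Z'X$.

We use one observation. If a path that is open given $Z$ leads from a component $C$ to a variable $w\notin Z$, then $C$ has a directed path to $w$ that avoids $Z$. To see this, take the longest final segment of the form $\gamma\to\cdots\to w$. The path up to $\gamma$ lies in $\Theta$, and its consecutive non-colliders are joined in the undirected graph, so $\gamma\in C$. If $w\in\Theta$, then also $w\in C$. In particular,
$$Dsep(U\setminus\Gamma;\Gamma Y|Z),\tag{3}$$
and so $\Gamma$ is not empty.

*Proof of (R1).* By (c), every route given $Z'$ leaves $X$ along an outgoing edge. Because $X\notin An(Z')$, the route is a directed path, so it avoids $\Theta$. Lemma 2, with links given $Z'$, partitions $T=\Theta\setminus Z'$ into $T_X$ and $T_Y$.

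By (b), $\Gamma\subseteq T$ and each component of $\Gamma$ has a link to $X$. Two joined variables of $\Gamma$ are adjacent or have a common child in $Z'T$, so they lie on the same side of the partition. Hence $\Gamma\subseteq T_X$. Put $Z_X=Z\cap T_X$ and $Z_Y=Z\cap T_Y$. We need three d-separations.

First, $Dsep(\Gamma;Z'\setminus Z|Z)$ follows from (b) and the observation.

Second, we have $Dsep(\Gamma;Z_Y|Z_XSY)$. An open path from $Z_Y$ to $\Gamma$ would lie in $An(UZY)$, so its variables in $TXY$ would cut it into links given $Z'$. By the partition, it would reach $Y$ before any variable of $XT_X$. Its initial piece up to $Y$ would contradict (a).

Third, we have $Dsep(T_X;Y|Z'X)$. On a shortest open path, the piece after the last variable of $XT_X$ would be a route. It would start at a collider, contradicting (c).

Writing $H$ for entropy, the first two d-separations give
$$H(\Gamma|Z)=H(\Gamma|ZZ')\le H(\Gamma|Z_XZ'),$$
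$$H(\Gamma|ZY)\ge H(\Gamma|ZSY)=H(\Gamma|Z_XSY)\ge H(\Gamma|Z_XZ'Y).$$
Combining these with (3) and the third d-separation, we obtain
$$Inf_p(\tau)\le Inf_p(\Gamma;Y|Z)\le Inf_p(\Gamma;Y|Z_XZ')\le Inf_p(XT_X;Y|Z')=Inf_p(X;Y|Z').$$

*Proof of (R2).* The output is trivially implied. We show that $\tau$ is not implied if one of the three conditions fails.

Suppose that (a) fails. Take the parity distribution of the offending link, and send each collider to $UZY$, stopping at the first variable in that set. Let $k$ be the end bit at $Y$ plus the colliders that arrive at $Y$. Then $k$ is a function of $UZ$. It is independent of $XZ'$, which holds only colliders.

Run independently the parity distribution of a shortest path from $U$ to $Y$ that is open given $Z$, with end bit $y$ at $Y$. Replace $Y$ by $y+k$. Now $Y$ is independent of $XZ'$, so the distribution is null. Moreover, $Y$ is a uniform bit that is independent of $Z$ and is a function of $UZ$, so $\tau$ is violated.

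For the other two conditions we may assume (a), so that $X\notin\Theta$. Given a component $C$ of $\Gamma$, we use the following *base distribution*. Each $\gamma\in C$ draws an independent uniform bit $s_\gamma$. For each joined pair $\gamma,\gamma'$, the sum $s_\gamma+s_{\gamma'}$ is formed at a member of $\Theta$ whose family contains both, and is sent to $UZ$.

Since $C$ is connected and meets $U$, the set $UZ$ determines every $s_\gamma$. Since $Z$ holds only sums of two bits, any sum of an odd number of the $s_\gamma$ is uniform and independent of $Z$. Both $X$ and $Y$ are constant.

Suppose that (b) fails for $C$. If some $\gamma\in C$ has a directed path to $Y$ that avoids $ZX$, send $s_\gamma$ along it. Then $X$ is constant and $\tau$ is violated.

Otherwise, there are $\gamma,\gamma'\in C$ with directed paths to $Y$ and to $Z'$, respectively, that avoid $Z$. Send $s_\gamma$ and $s_{\gamma'}$ along these paths. Choose a sequence of joined pairs leading from $\gamma$ to $\gamma'$. Because $\Theta\subseteq An(Z'Y)$, we can send the sum of each pair either to $Y$ or to $Z'$. Replace $Y$ by $s_\gamma$ plus the sums sent to $Y$. This equals $s_{\gamma'}$ plus the sums sent to $Z'$, so the distribution is null. It is a sum of an odd number of bits, so $\tau$ is violated.

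Finally, suppose that (a) and (b) hold but (c) fails. Start from a base distribution. By (b), we can make some bit $s_\gamma$ available to $X$ along a directed path that avoids $ZZ'$. Write this bit as a sign $x$. It is independent of $Z$, independent of $Z'$, and a function of $UZ$.

Independently, apply Lemma 4 to a route given $Z'$ that points into $X$. The route also points into $Y$, because $Y$ has no children. Let a fair coin decide whether $X$ equals $x$ or $\xi$. Send $X$ to $Y$ along a directed path, which necessarily avoids $UZZ'$. Let $Y$ equal $X$ with probability $\lambda$ and $\eta$ otherwise.

Given any value of $Z'$, the covariance of the signs $X$ and $Y$ is
$$\lambda\left(1-\frac{\delta^2}{4}\right)-(1-\lambda)\frac{\delta^2}{2}.$$
This vanishes for some $\lambda\in(0,1)$, and for that choice the distribution is null. Given $Z$ and $x$, the mean of $Y$ is $\lambda x/2$ plus a function of $Z$. Hence $\tau$ is violated. ■
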